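# A Short Convergence Proof for Action-Level Behavior Policy Optimization via One Shrinkage Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy gradient method can lower its variance by learning which actions to sample. Huang, Bai and Zhou recently proved a convergence guarantee for such a method, Action-Level Behavior Policy Optimization (AL-BPO). They use a descent argument for the actor and a separate contraction argument for the behavior policy. We show that a single inequality, proved in one line, handles both updates and makes the contraction argument unnecessary. This recovers their exact-oracle and approximate-oracle guarantees at full strength, doubles both admissible step sizes, and removes a condition number from every term of the tracking bound. For the actor bound taken alone, our computation is equivalent to a known short proof for biased SGD. The simplification beyond earlier work is in the complete guarantee, where the tracking error must also be bounded.

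## 1 Introduction

The speed of a policy gradient (PG) method depends on the noise in its gradient estimates, and importance sampling offers a way to reduce that noise. AL-BPO [Huang et al., 2026] draws states on-policy and draws one action per state from a learned behavior policy. Its main guarantee bounds the average squared gradient norm by four terms: an optimization term, the best variance in the behavior family, the squared critic bias, and a tracking error (their Theorem 5). The tracking error is then bounded explicitly (their Proposition 6). Their Theorem 3 treats the ideal case of exact oracles.

The two halves of this guarantee are usually proved by different methods. The actor half is biased SGD, for which Ajalloeian and Stich [2020] give a short proof. The behavior half is longer. Huang et al. show that the distance to the current minimizer contracts, and tune a splitting parameter so that the contraction survives when the minimizer moves. They then solve the resulting recursion and convert distances back to function values. Related tracking analyses also pass through a contraction [Bedi et al., 2017, Cutler et al., 2023].

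We instead read each stochastic step as a shrunken estimate of a target vector. The actor's target is the true gradient, and the behavior's target is its displacement from the current minimizer. In both cases, progress is measured by how much the estimate reduces the squared error compared with guessing zero. One inequality bounds this reduction, and both bounds follow by telescoping.

**Contributions** Our Theorem 3, Corollary 4, Theorem 5 and Proposition 6 imply the results with the same numbers in Huang et al. [2026].

**(1) One inequality for both updates.** Lemma 2 gives the actor bound, for exact and approximate oracles at once, and also the behavior bound.

**(2) Tracking without contraction.** The motion of the minimizer is charged directly to the function gap being summed. There is no contraction factor, no recursion to solve, and no final conversion from distances to values.

**(3) Stronger statements.** The step sizes may be as large as $1/\widetilde L$ and $1/L_\beta$, and each tracking term improves by a factor of at least $4L_\beta/m_\beta$.

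Section 2 fixes the model and Section 3 states two short lemmas. Sections 4 and 5 state the guarantees, and Section 6 delimits our claims. Earlier work is discussed in Appendix A, and all proofs are in Appendix B.

## 2 Model Setup

Consider an MDP with general state and action spaces, rewards $|r|\le r_{\max}$ and discount $\gamma\in(0,1)$. A policy $\pi_\theta$, $\theta\in\mathbb R^d$, has return $J(\theta)$, action values $Q^{\pi_\theta}$ and normalized discounted state distribution $d_\rho^{\pi_\theta}$. Put $J^\star:=\sup_\theta J(\theta)$. Like Huang et al., we start from the PG theorem [Sutton et al., 1999]:

$$\nabla J(\theta)=\frac1{1-\gamma}\,\mathbb E_{s\sim d_\rho^{\pi_\theta},\,a\sim\pi_\theta}\big[\nabla_\theta\log\pi_\theta(a\mid s)\,Q^{\pi_\theta}(s,a)\big].\tag{1}$$

**Observation model** At iteration $i$ the learner holds an actor $\pi_i:=\pi_{\theta_i}$, a behavior policy $\mu_i$ and a critic $\hat Q_i$. The critic satisfies $\sup_a|\hat Q_i(s,a)-Q^{\pi_i}(s,a)|\le\xi$ at every state that can be visited. Let $\mathbb E_i$ denote expectation conditional on these objects and on the past. Define

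$$z_i(s,a):=\frac{\nabla_\theta\log\pi_{\theta_i}(a\mid s)\,\hat Q_i(s,a)}{1-\gamma}.$$

The learner draws $s_i\sim d_i:=d_\rho^{\pi_i}$ by a geometrically stopped rollout, draws $a_i\sim\mu_i(\cdot\mid s_i)$, and sets

$$\hat g_i:=\frac{\pi_i(a_i\mid s_i)}{\mu_i(a_i\mid s_i)}\,z_i(s_i,a_i),\qquad \theta_{i+1}:=\theta_i+\eta\,\hat g_i.\tag{2}$$

The initial point $\theta_1$ is fixed. Algorithms 1 and 2 of Huang et al. are two instances of (2).

**Assumptions** We use the following throughout.

- **(A1) Coverage:** $\mu_i(a\mid s)>0$ whenever $\pi_i(a\mid s)z_i(s,a)\ne0$.
- **(A2) Score bound:** $\|\nabla_\theta\log\pi_\theta(a\mid s)\|\le G$ for all $\theta,s,a$.
- **(A3) Smoothness:** $\nabla J$ is $\widetilde L$-Lipschitz.

Our (A1) is slightly weaker than the original. It admits the optimal behavior policy even when $z_i$ vanishes at some actions. Set

$$B:=\frac{G\xi}{1-\gamma},\qquad K:=\frac{G}{1-\gamma}\Big(\frac{r_{\max}}{1-\gamma}+\xi\Big),$$

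so that $\|z_i\|\le K$. For any function $f$ with $L$-Lipschitz gradient, integration along a segment gives

$$|f(x+v)-f(x)-\langle\nabla f(x),v\rangle|\le\tfrac L2\|v\|^2.\tag{3}$$

## 3 Variance Reduction and Shrinkage

Write $\operatorname{Var}X:=\mathbb E\|X-\mathbb EX\|^2$ for a random vector or scalar $X$.

**Optimal behavior** Let $Z_i(s):=\mathbb E_{a\sim\pi_i}\|z_i(s,a)\|$ and

$$\mu_i^\star(a\mid s):=\pi_i(a\mid s)\,\|z_i(s,a)\|/Z_i(s),$$

with $\mu_i^\star:=\pi_i$ at states where $Z_i(s)=0$. This policy satisfies (A1).

**Lemma 1 (Moments of the estimator).** *For every $\mu_i$ satisfying (A1), the mean $m_i:=\mathbb E_i\hat g_i$ is the same, and $\|m_i-\nabla J(\theta_i)\|\le B$. Moreover,*

$$\mathbb E_i\big[\|\hat g_i\|^2\mid s_i\big]=Z_i(s_i)^2+\operatorname{Var}_i\big(\|\hat g_i\|\mid s_i\big),\tag{4}$$

*and the last term vanishes when $\mu_i=\mu_i^\star$.*

Thus $\mu_i^\star$ is optimal because it makes the length of the estimator constant at each state.

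**Shrinkage** Define

$$\Gamma(u,v):=\|u\|^2-\|u-v\|^2=2\langle u,v\rangle-\|v\|^2.$$

This is the reduction in squared error from estimating $u$ by $v$ rather than by $0$.

**Lemma 2 (Shrinkage inequality).** *For a fixed vector $u$, a square-integrable random vector $X$ and $h\in[0,1]$,*

$$h\,\Gamma(u,\mathbb EX)\le\mathbb E\,\Gamma(u,hX)+h^2\operatorname{Var}X.$$

## 4 Convergence under Exact Oracles

Let $\sigma_i^2(\mu)$ be the value of $\mathbb E_i\|\hat g_i-m_i\|^2$ when $a_i$ is drawn from $\mu$. For a behavior sequence $\boldsymbol\mu$, put $\bar\sigma_N^2(\boldsymbol\mu):=\frac1N\sum_{i=1}^N\mathbb E\,\sigma_i^2(\mu_i)$. The exact-oracle algorithm is (2) with $\xi=0$ and $\mu_i=\mu_i^\star$.

**Theorem 3 (Exact oracles).** *Under (A1)–(A3), if $0<\eta\le1/\widetilde L$, the exact-oracle algorithm satisfies*

$$\frac1N\sum_{i=1}^N\mathbb E\|\nabla J(\theta_i)\|^2\le\frac{2(J^\star-J(\theta_1))}{\eta N}+\widetilde L\eta\,\bar\sigma_N^2(\boldsymbol\mu^\star).$$

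**Corollary 4 (Gain over on-policy sampling).** *Along the same iterates, no behavior sequence satisfying (A1) has a smaller variance constant than $\boldsymbol\mu^\star$. With $\boldsymbol\pi:=(\pi_i)$ and $\psi_i:=(1-\gamma)^2\|z_i\|^2$,*

$$\bar\sigma_N^2(\boldsymbol\pi)-\bar\sigma_N^2(\boldsymbol\mu^\star)=\frac1{(1-\gamma)^2N}\sum_{i=1}^N\mathbb E\Big[\operatorname{Var}_{a\sim\pi_i(\cdot\mid s_i)}\sqrt{\psi_i(s_i,a)}\Big].$$

*The gain is positive unless, for every $i$, almost surely $\psi_i(s_i,\cdot)$ is constant $\pi_i(\cdot\mid s_i)$-almost everywhere.*

## 5 Convergence with Approximate Oracles

**Behavior update** Now allow $\xi\ge0$. Fix a parametric family $\{\mu_\beta:\beta\in\mathcal B\}$ and $\varepsilon_{\rm mix}\in(0,1]$, and set

$$\bar\mu_{\beta,\theta}:=(1-\varepsilon_{\rm mix})\mu_\beta+\varepsilon_{\rm mix}\pi_\theta.$$

The approximate-oracle algorithm runs (2) with $\mu_i=\bar\mu_{\beta_i,\theta_i}$, which satisfies (A1), and updates

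$$\beta_{i+1}:=\beta_i-\eta_\beta\hat d_i,\qquad \hat d_i:=-\|\hat g_i\|^2\,\nabla_\beta\log\bar\mu_{\beta_i,\theta_i}(a_i\mid s_i).$$

**Tracking error** The behavior objective is the second moment

$$F_i(\beta):=\sigma_i^2(\bar\mu_{\beta,\theta_i})+\|m_i\|^2.\tag{5}$$

Let $\beta_i^\star$ be a minimizer, chosen measurably before the $i$th sample. Write $\bar\sigma_N^2(\boldsymbol\beta^\star)$ for the variance constant of the sequence $(\bar\mu_{\beta_i^\star,\theta_i})$, and put

$$\Delta_i:=F_i(\beta_i)-F_i(\beta_i^\star),\qquad \varepsilon_{{\rm track},N}:=\frac1N\sum_{i=1}^N\mathbb E\Delta_i.$$

**Theorem 5 (Approximate oracles).** *Under (A1)–(A3), if $0<\eta\le1/\widetilde L$, the approximate-oracle algorithm satisfies*

$$\frac1N\sum_{i=1}^N\mathbb E\|\nabla J(\theta_i)\|^2\le\frac{2(J^\star-J(\theta_1))}{\eta N}+\widetilde L\eta\,\bar\sigma_N^2(\boldsymbol\beta^\star)+\widetilde L\eta\,\varepsilon_{{\rm track},N}+B^2.\tag{6}$$

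To bound the tracking error we use the four conditions of Huang et al. Since the behavior update is unprojected, we take $\mathcal B=\mathbb R^k$ here. Appendix B.2 treats other domains.

- **(B1)** Each $F_i$ is convex and has an $L_\beta$-Lipschitz gradient.
- **(B2)** $F_i(\beta)-F_i(\beta_i^\star)\ge\frac{m_\beta}2\|\beta-\beta_i^\star\|^2$ for all $\beta$, where $0<m_\beta\le L_\beta$.
- **(B3)** $\mathbb E_i\hat d_i=\nabla F_i(\beta_i)$ and $\operatorname{Var}_i\hat d_i\le\sigma_\beta^2$.
- **(B4)** $\beta_i^\star=\beta^\star(\theta_i)$ for an $L_\star$-Lipschitz map $\beta^\star$.

**Proposition 6 (Tracking error).** *If also (B1)–(B4) hold and $0<\eta_\beta\le1/L_\beta$, then*

$$\varepsilon_{{\rm track},N}\le\frac{\mathbb E\|\beta_1-\beta_1^\star\|^2}{\eta_\beta N}+\eta_\beta\sigma_\beta^2+\frac{2L_\star^2K^2}{\varepsilon_{\rm mix}\,m_\beta}\cdot\frac{\eta^2}{\eta_\beta^2}.\tag{7}$$

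Inequalities (6) and (7) form the complete guarantee. With $\kappa:=L_\beta/m_\beta$, the three terms at the end of the original tracking proof exceed those in (7) by the factors $4\kappa$, $9\kappa/2$ and $18\kappa/\varepsilon_{\rm mix}$. The factor $\kappa$ arises there from passing from values to distances and back.

For $\eta=\Theta(N^{-1/2})$ and $\eta_\beta=\Theta(N^{-1/3})$, tracking contributes $O(N^{-5/6})$ to (6). The bound is then $O(N^{-1/2})+B^2$, and its leading variance constant is that of the best behavior in the family.

## 6 Limitations and open questions

If one asks only for (6), with the tracking error left unevaluated, our proof is shorter than that of Huang et al. but not essentially shorter than the biased-SGD proof of Ajalloeian and Stich [2020]. We claim no simplification over their computation. Our claim concerns (6) and (7) together, where the same computation also replaces the contraction analysis.

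We keep the original oracle model and the convexity in (B1). As in the original, Corollary 4 compares sampling rules along a common sequence of iterates, rather than comparing two separate runs. We leave open whether an equally short argument covers nonconvex behavior objectives.

## A Related Work

**Behavior policy optimization** The algorithms, the assumptions and the form of the guarantees are due to Huang et al. [2026]. The optimal importance distribution is classical [Kahn and Marshall, 1953], and our proof of (4) is the usual Jensen argument [Robert and Casella, 2004] with the remainder kept. Papini et al. [2024] give an equivalent identity for trajectories in terms of a $\chi^2$-divergence. Molaei et al. [2026] study an action-level proposal for actor-critic methods, and Bouchard et al. [2015] learn a sampler alongside the SGD iterate.

**Stochastic gradient methods** The unbiased nonconvex bound is due to Ghadimi and Lan [2013]. The closest earlier proof of (6) is in Lemmas 2 and 3 of Ajalloeian and Stich [2020]. Our Lemma 2 isolates the elementary algebra of that argument in a form that mentions no objective function, which lets us apply it twice. Inequality (9) below is a standard property of smooth convex functions [Nesterov, 2004, Theorem 2.1.5], and we include its proof.

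**Tracking moving minimizers** Telescoping squared distances to a moving comparator is an idea of Zinkevich [2003], who bounds the resulting cross term using the diameter of the domain. We absorb that term into the function gap instead. Bedi et al. [2017] obtain path-length bounds under quadratic growth through a contraction. Zhang et al. [2017] obtain squared-path-length bounds using several gradient steps per round.

The closest tracking result is that of Cutler et al. [2023]. Their function-value bound has noise and drift terms of the same order as (7), with no condition number. It concerns an averaged iterate and assumes strong convexity and control of the gradient drift, so it does not apply under (B1)–(B4).

## B Proofs and Additional Theoretical Analysis

### B.1 Proofs of Main Results

**Proof of Lemma 1.** By (A1), the importance weight cancels in the expectation of both the estimator and its norm:

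$$\mathbb E_i[\hat g_i\mid s_i]=\mathbb E_{a\sim\pi_i}z_i(s_i,a),\qquad \mathbb E_i\big[\|\hat g_i\|\mid s_i\big]=Z_i(s_i).$$

The first identity gives $m_i=\mathbb E_{s\sim d_i,\,a\sim\pi_i}z_i(s,a)$. This is (1) with $\hat Q_i$ in place of $Q^{\pi_i}$, a change of norm at most $G\xi/(1-\gamma)=B$. The second identity gives (4). Under $\mu_i^\star$ we have $\|\hat g_i\|=Z_i(s_i)$ almost surely. ∎

**Proof of Lemma 2.** With $m:=\mathbb EX$, and since $h^2\le h$,

$$\mathbb E\,\Gamma(u,hX)+h^2\operatorname{Var}X=2h\langle u,m\rangle-h^2\|m\|^2\ge h\,\Gamma(u,m).\qquad∎$$

**Proof of Theorems 3 and 5.** In both algorithms $J$ and $\hat g_i$ are bounded, so all expectations are finite. Put $u:=\nabla J(\theta_i)$ and $h:=\widetilde L\eta\le1$. Inequality (3) gives $\Gamma(u,h\hat g_i)\le2\widetilde L\,(J(\theta_{i+1})-J(\theta_i))$. Hence, by Lemmas 1 and 2,

$$h\big(\|u\|^2-B^2\big)\le h\,\Gamma(u,m_i)\le2\widetilde L\,\mathbb E_i[J(\theta_{i+1})-J(\theta_i)]+h^2\sigma_i^2(\mu_i).$$

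Divide by $h$, take expectations and average over $i$ to get

$$\frac1N\sum_{i=1}^N\mathbb E\|\nabla J(\theta_i)\|^2\le\frac{2(J^\star-J(\theta_1))}{\eta N}+\widetilde L\eta\,\bar\sigma_N^2(\boldsymbol\mu)+B^2.\tag{8}$$

For Theorem 3, $B=0$ and $\boldsymbol\mu=\boldsymbol\mu^\star$. For Theorem 5, (5) gives $\bar\sigma_N^2(\boldsymbol\mu)=\bar\sigma_N^2(\boldsymbol\beta^\star)+\varepsilon_{{\rm track},N}$. ∎

**Proof of Corollary 4.** Since $m_i$ does not depend on the behavior, $\sigma_i^2(\mu)-\sigma_i^2(\mu_i^\star)$ is the mean over $s_i$ of the nonnegative last term in (4). For $\mu=\pi_i$ we have $\|\hat g_i\|=\sqrt{\psi_i(s_i,a_i)}/(1-\gamma)$. Take expectations and average over $i$. The last claim holds because a variance vanishes only for an almost surely constant variable. ∎

**Proof of Proposition 6.** With $\beta_0^\star:=\beta_1^\star$, put

$$u_i:=\beta_i-\beta_i^\star,\qquad \delta_i:=\beta_i^\star-\beta_{i-1}^\star,\qquad W_i:=\|\beta_i-\beta_{i-1}^\star\|^2.$$

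We may assume $\mathbb EW_1<\infty$, since otherwise (7) is trivial.

*Step 1 (shrinkage).* Let $p:=\nabla F_i(\beta_i)$. Convexity at $\beta_i$, and (3) at the stationary point $\beta_i^\star$, give

$$F_i(\beta_i)+\langle p,\,p/L_\beta-u_i\rangle\le F_i(\beta_i^\star+p/L_\beta)\le F_i(\beta_i^\star)+\frac{\|p\|^2}{2L_\beta}.$$

Comparing the two ends,

$$2\Delta_i\le L_\beta\,\Gamma(u_i,p/L_\beta).\tag{9}$$

Apply Lemma 2 with $X=\hat d_i/L_\beta$ and $h=L_\beta\eta_\beta\le1$. Since $\|u_i-\eta_\beta\hat d_i\|^2=W_{i+1}$, (9) and (B3) yield

$$2\eta_\beta\Delta_i\le\|u_i\|^2-\mathbb E_iW_{i+1}+\eta_\beta^2\sigma_\beta^2.\tag{10}$$

*Step 2 (telescoping).* We have $W_i=\|u_i+\delta_i\|^2$. By Cauchy–Schwarz, AM–GM and (B2),

$$\|u_i\|^2-W_i\le2\|u_i\|\|\delta_i\|\le\frac{\eta_\beta m_\beta}2\|u_i\|^2+\frac{2\|\delta_i\|^2}{\eta_\beta m_\beta}\le\eta_\beta\Delta_i+\frac{2\|\delta_i\|^2}{\eta_\beta m_\beta}.$$

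Adding this to (10) gives

$$\eta_\beta\Delta_i+\mathbb E_iW_{i+1}\le W_i+\eta_\beta^2\sigma_\beta^2+\frac{2\|\delta_i\|^2}{\eta_\beta m_\beta}.\tag{11}$$

The mixture has $\pi_i/\mu_i\le1/\varepsilon_{\rm mix}$, so

$$\mathbb E_i\|\hat g_i\|^2=\mathbb E_{s\sim d_i,\,a\sim\pi_i}\big[(\pi_i/\mu_i)\|z_i\|^2\big]\le K^2/\varepsilon_{\rm mix}.$$

By (B4) and (2), $\mathbb E\|\delta_i\|^2\le L_\star^2\eta^2K^2/\varepsilon_{\rm mix}$ for every $i$. In particular, (11) shows inductively that each $W_i$ is integrable. Take expectations in (11), sum over $i=1,\dots,N$, discard $\mathbb EW_{N+1}\ge0$ and divide by $\eta_\beta N$. This is (7). ∎

### B.2 Discussion of Assumptions (B1)–(B4)

**Other parameter domains.** The original tracking proof uses the two inequalities $\langle p,u_i\rangle\ge\Delta_i$ and $\|p\|^2\le2L_\beta\Delta_i$, together with $\eta_\beta\le1/(2L_\beta)$. Our argument works on any domain $\mathcal B$ where these hold along the iterates.

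Indeed, they give $\Delta_i\le2L_\beta\,\Gamma(u_i,p/(2L_\beta))$ in place of (9). Lemma 2 with $X=\hat d_i/(2L_\beta)$ and $h=2L_\beta\eta_\beta$ then gives (10) with left side $\eta_\beta\Delta_i$. In Step 2, use

$$2\|u_i\|\|\delta_i\|\le\tfrac12\eta_\beta\Delta_i+\frac{4\|\delta_i\|^2}{\eta_\beta m_\beta}.$$

The result is (7) with its three terms multiplied by $2$, $2$ and $4$, which still improves on each original term.

**What the assumptions provide.** Every mixture behavior satisfies $\sigma_i^2(\mu_i)\le K^2/\varepsilon_{\rm mix}$. So (8) with $\eta=\Theta(N^{-1/2})$ already gives the rate $O(N^{-1/2})+B^2$ for any behavior update, with no separation of timescales. Conditions (B1)–(B4) serve to show that the leading constant is governed by the best variance in the family.
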